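# A Constant Approximation Algorithm for the Multiwarehouse Multiretailer Problem with Metric Transportation Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distribution plan specifies where stock is kept and when it is replenished. We study the *multiwarehouse multiretailer* (MWMR) problem, an uncapacitated model with deterministic time-varying demand. One opens warehouses, schedules their orders, and chooses the timing and source of every retailer order. We assume that distances form a metric, that a warehouse's ordering cost is a site factor times a period factor, and that retailer ordering costs are stationary. Holding costs have the general monotone Monge structure of Levi, Roundy, Shmoys, and Sviridenko, and do not depend on the warehouse used. We give a deterministic LP-rounding algorithm whose guarantee is an absolute, though large, constant. The model contains both the one-warehouse multiretailer problem and metric facility location. It also contains offline facility location with delay, for which the existence of a constant approximation was an open question. A second algorithm allows site-dependent additive holding rates, provided that they are consistently ranked, there are no opening costs, and transportation is charged per unit at a common rate.

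*Key words:* deterministic inventory theory; facility location; approximation algorithms; linear programming

## 1. Introduction

Inventory models determine when to order, and location models determine where to order from. Each family has a basic member that can be approximated within a constant by rounding a linear program (LP): the *one-warehouse multiretailer* (OWMR) problem (Levi et al. 2008), and the metric facility-location problem (Shmoys et al. 1997). Levi et al. observed that the two analyses are related, although holding costs are neither symmetric nor metric, and they asked how far such techniques extend to richer inventory models. We show that a constant guarantee survives when both decisions are made together.

In the MWMR problem there are $T$ periods, $N$ retailers with known demands, and a set $F$ of candidate warehouses. Opening a warehouse incurs a one-time cost. An open warehouse pays a fixed cost whenever it orders from the supplier. A retailer pays a fixed cost and a distance charge whenever it orders, and it may use different warehouses in different periods. Each unit also incurs transportation and holding costs. There are no capacities, and all demand must be met on time at minimum total cost. Section 2 gives the precise assumptions.

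Previous constant guarantees cover parts of this model. For one warehouse, Levi et al. (2008) obtained the factor 1.8, and Gayon et al. (2017) gave a combinatorial 2-approximation. Bienkowski et al. (2014) obtained 1.791 for the joint replenishment problem. Stauffer (2018) treated a fixed number of echelons. In all of these papers, the supply path of each retailer is given.

Among models that choose locations, Teo and Shu (2004) and Li et al. (2013) consider stationary demand. Jiao and Ravi (2019) and Byrka and Lewandowski (2019) allow time-varying demand but have no warehouse ordering costs, so each retailer simply uses its nearest open site. The service installation costs of Shmoys et al. (2004) correspond to warehouse ordering costs when nothing can be stored. Romeijn et al. (2010) tie each customer to one facility for the whole horizon. They show that their model is as hard as set cover, and give constant guarantees for restricted costs or demand patterns.

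The difficulty arises when a demand can choose between a nearby order placed long ago and a distant order placed recently. The simplest such case, read backward in time, is *facility location with delay* (Azar and Touitou 2019). With $n$ clients, online algorithms achieve the ratio $O(\log n)$ (Azar and Touitou 2020), or $O(\log n/\log\log n)$ for linear delay (Bienkowski et al. 2022). The latter paper notes that no constant approximation is known even offline.

Our main result, Theorem 2, is a constant approximation algorithm for the MWMR problem under the assumptions of §2. It also bounds the integrality gap of the natural LP, and it answers the offline question for arbitrary nondecreasing delay costs. The constant is 12,360. We have not tried to optimize it, and the specialized algorithms above remain much better on their own cases.

The main step is a rounding theorem for covering problems in space and time (Theorem 1). Each request asks for an order within a given ball and a given time window. We may enlarge the ball by a constant factor, but we must respect the window exactly. The usual clustering argument fails, because an order that serves a small ball can miss the window of an overlapping larger one. We replace the requests by two families of boxes. Whenever two boxes of a family intersect, one is contained in the other in space and contains it in time. The covering problem for such a family is a minimum-cost flow problem.

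Several tools are borrowed. We use the filtering of Lin and Vitter (1992), the two-sided push of Levi et al. (2008), and the dual ascent and pruning of Jain and Vazirani (2001). Pruning in a problem-specific order appears in Shmoys et al. (2004) and Nagarajan and Williamson (2013). Bajpai et al. (2021) cluster each radius class separately and connect the classes by a flow, in a problem without time windows. Absorbing small clusters into large ones is a familiar way to obtain a hierarchy (see, for example, Filtser and Le 2022). On a line with equal costs, our covering problem is a relaxation of rectangle piercing, for which Aronov et al. (2010) gave a doubly logarithmic bound and two recent preprints give constant bounds (arXiv:2612.25000, arXiv:2612.31996). We do not use those results; our setting has an arbitrary metric and unequal costs.

In the appendix we let every site have its own additive holding rates. We assume there that the rates are consistently ranked, that there are no opening costs, and that transportation is charged only per unit, at a common rate. We again obtain a constant guarantee. If storage is at least as expensive at every retailer as at every warehouse, the guarantee is 12, even with arbitrary time-dependent ordering costs.

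Section 2 describes the costs and §3 the LP. The algorithm and its analysis are in §4, and §5 lists open questions.

## 2. The Cost Structure

Distances $c_{vw}=c(v,w)$ between sites are nonnegative and symmetric, and satisfy the triangle inequality. A *demand point* is a pair $k=(i,t)$ at which retailer $i$ has demand $d_k>0$ in period $t$. It is served by a *route* $(j,r,s)$ with $r\le s\le t$: warehouse $j$ orders the goods in period $r$ and ships them in period $s$. There are four kinds of nonnegative costs.

* Opening warehouse $j$ costs $f_j$.
* An order of an open warehouse $j$ in period $r$ costs $K^0_{jr}=A_j\theta_r$.
* An order of retailer $i$ with *range* $\lambda$ costs $K^i+g^i\lambda$. It may draw on any warehouses within distance $\lambda$ of $i$.
* Each unit of $k$ sent on route $(j,r,s)$ costs $b^ic_{ij}+h^k_{rs}$.

A holding cost $h^k_{rs}$ may be infinite, which excludes the route. We assume that the instance is feasible. Following Levi et al. (2008), each retailer is of one of two types.

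*J-retailers* are supplied by cross-docking. Only routes with $r=s$ are used, and $h^k_{ss}$ is nonincreasing in $s$.

*W-retailers* may use all routes. The cost $h^k_{rs}$ is nonincreasing in both $r$ and $s$, and has the *Monge property*
$$h^k_{rs}+h^k_{r's'}\le h^k_{rs'}+h^k_{r's}\qquad (r<r'\le s<s'\le t).$$

With one warehouse, no opening cost, and zero distances, this is the OWMR model of Levi et al., including their time-dependent warehouse ordering costs. (Their Lemma 1 justifies cross-docking for J-retailers.) With $T=1$ it contains metric facility location.

Suppose that holding costs are of the traditional additive kind, with rates common to all warehouses. Then the cheapest source within the range of a retailer order is the same for all of its units. Each order can therefore use one warehouse $j$, and its cost is the usual delivery charge $K^i+g^ic_{ij}$. If storage is cheaper at the retailer, that delivery can be moved back to the period of the warehouse order, so cross-docking loses nothing.

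## 3. A Linear Program

Let $u_j$ indicate that warehouse $j$ is open, and let $y_{jr}$ indicate that it orders in period $r$. Let $z^i_{js}$ indicate that retailer $i$ places an order of range $c_{ij}$ in period $s$. Let $x^k_{jrs}$ indicate that $k=(i,t)$ uses the allowed route $(j,r,s)$. Relaxing all variables to be nonnegative gives

$$\text{minimize}\quad \sum_j f_ju_j+\sum_{j,r}K^0_{jr}y_{jr}+\sum_{i,j,s}(K^i+g^ic_{ij})z^i_{js}+\sum_{k=(i,t)}\sum_{j,r,s}d_k(b^ic_{ij}+h^k_{rs})x^k_{jrs}\tag{P}$$

subject to, for every $k=(i,t)$,

$$\sum_{j,r,s}x^k_{jrs}=1,\tag{1}$$
$$\sum_{r,s}x^k_{jrs}\le u_j\qquad\text{for all } j,\tag{2}$$
$$\sum_s x^k_{jrs}\le y_{jr}\qquad\text{for all } j,r,\tag{3}$$
$$\sum_{j:\,c_{ij}\ge\lambda}\ \sum_r x^k_{jrs}\le\sum_{j:\,c_{ij}\ge\lambda}z^i_{js}\qquad\text{for all } s \text{ and } \lambda\ge0.\tag{4}$$

Only $|F|$ values of $\lambda$ matter in (4), so (P) has polynomial size. Its value is a lower bound on the optimal cost. Fix an optimal solution $(\hat u,\hat y,\hat z,\hat x)$.

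### 3.1. Structural Properties of the Fractional Solution

View $\hat x^k$ as a probability distribution on routes. Let $\bar h_k$ be its mean unit holding cost and $\bar c_k$ its mean distance.

**Lemma 1.** *For each $k=(i,t)$ one can find periods $r_k\le s_k\le t$, equal if $i$ is a J-retailer, such that $h^k_{r_ks_k}\le10\bar h_k$ and the routes with $r\ge r_k$ and $s\ge s_k$ have weight at least $4/5$.*

*Proof.* Let $(\mathbf r,\mathbf s)$ be the periods of a random route. Let $r_k$ be the first period with $\Pr(\mathbf r\le r_k)\ge1/10$, and define $s_k$ in the same way from $\mathbf s$. Since $\mathbf r\le\mathbf s$, we have $r_k\le s_k$. The weight bound follows from a union bound. For a J-retailer, the cost bound follows from monotonicity.

For a W-retailer, consider all distributions on pairs $r\le s$ that have the same two marginals and mean holding cost at most $\bar h_k$. Choose one that maximizes $E[\mathbf r\mathbf s]$. Its support cannot contain $(r,s')$ and $(r',s)$ with $r<r'$ and $s<s'$. Otherwise, shifting weight to $(r,s)$ and $(r',s')$ would increase $E[\mathbf r\mathbf s]$ and, by the Monge property, would not increase the cost.

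Under this distribution, one of the events $\mathbf r\le r_k$ and $\mathbf s\le s_k$ therefore contains the other. They occur together with probability at least $1/10$, and the holding cost is then at least $h^k_{r_ks_k}$. ∎

Call a route *timely* for $k$ if $r\ge r_k$ and $s_k\le s\le t$. Its unit holding cost is at most $10\bar h_k$.

Let $\lambda_k$ be the least distance such that the timely routes with $c_{ij}\le\lambda_k$ have weight at least $3/5$. Then
$$\text{the timely routes with } c_{ij}\ge\lambda_k \text{ have weight at least } 1/5,\quad\text{so}\quad \lambda_k\le5\bar c_k.\tag{5}$$

Sort the timely routes with $c_{ij}\le\lambda_k$ by $s$. Take three consecutive parts of weight $1/5$ each, splitting routes where necessary. Let $s'_k$ and $s''_k$ be the first and last values of $s$ in the middle part. Write $Z^i(I)=\sum_{s\in I}\sum_j\hat z^i_{js}$. Applying (4) with $\lambda=0$ to the two outer parts gives
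$$Z^i([s_k,s'_k])\ge1/5,\qquad Z^i([s''_k,t])\ge1/5.\tag{6}$$

The outer parts will pay for retailer orders and the middle part for warehouse orders. Define the *window* of $k$ by
$$I_k=[s'_k,s''_k]\ \text{ for a J-retailer},\qquad I_k=[r_k,s''_k]\ \text{ for a W-retailer}.$$
Every route of the middle part has $r\in I_k$ and $c_{ij}\le\lambda_k$.

## 4. The Rounding Algorithm

The algorithm has two phases. The first (§§4.1–4.4) gives each demand point $k$ a warehouse order in $I_k$ at distance $O(\lambda_k)$. The second (§4.5) schedules each retailer separately.

We begin with the case $f\equiv0$ and $\theta\equiv1$, in an abstract form. A *request* $q$ consists of a center $p_q$, a radius $\rho_q>0$, a set $S_q$ of warehouses within distance $\rho_q$ of $p_q$, and an interval $I_q$ of periods. We are given weights $y_{jr}\ge0$ with
$$y(S_q\times I_q)\ge1\qquad\text{for every request } q.\tag{7}$$
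Truncating the weights at 1 preserves (7), so assume $y_{jr}\le1$.

It is convenient to make time continuous. Identify period $r$ with $(r-1,r]$ and spread $y_{jr}$ uniformly over it. In §§4.1–4.3, all time intervals are open on the left and closed on the right. The *scale* of $q$ is the least integer power of 11 that is at least $\rho_q$.

### 4.1. The Halving Procedure

Write $I_q=(\alpha_q,\omega_q]$. Choose $m_q$ so that the *first half* $(\alpha_q,m_q]$ and the *second half* $(m_q,\omega_q]$ each carry weight at least $1/2$ on $S_q$. A *piece* is one of these halves, together with the center, scale, and warehouse set of $q$.

Treat each scale $R$ separately. Call two requests of scale $R$ *near* if their centers are within distance $10R$. Scan the requests by nondecreasing $\omega_q$. Select $q$ unless $I_q$ contains the second half of a near request that is already selected. Then form two families of pieces:

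* Family 1 consists of the first halves of all selected requests.
* Family 2 consists of those second halves of selected requests that contain no first half of a near selected request.

**Lemma 2.** *(a) For every request $q$ of scale $R$, one of the families has a piece of scale $R$ whose window lies in $I_q$ and whose center is within $20R$ of $p_q$.*

*(b) If two distinct pieces of scale $R$ in the same family have intersecting windows, their centers are more than $10R$ apart.*

*Proof.* The window $I_q$ contains the second half of a near selected request, possibly $q$ itself. That half either belongs to Family 2 or contains a piece of Family 1 whose center is within a further $10R$. This proves (a).

For (b), let $q'$ and $q$ be near, and selected in that order. We have $\omega_{q'}\le\omega_q$, and $I_q$ does not contain the second half of $q'$. Hence $m_{q'}<\alpha_q$, and the two first halves are disjoint. If the second halves intersect, then $m_q<\omega_{q'}$. The first half of $q$ then lies in the second half of $q'$, so the latter is not in Family 2. ∎

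### 4.2. Nesting the Pieces in Space

Fix one family, with all of its scales. Write $p_P,R_P,S_P,I_P$ for the center, scale, warehouse set, and window of a piece $P$.

Scan the pieces by increasing scale. Discard $P$ if some retained piece $Q$ has $R_Q<R_P$, $I_Q\subseteq I_P$, and $c(p_P,p_Q)\le3R_P$. Call the retained pieces *tubes*. An interval that intersects $I_P$ without lying in it contains an endpoint of $I_P$. Thus, for tubes $P$ and $Q$,
$$R_Q<R_P,\quad c(p_P,p_Q)\le3R_P,\quad I_Q\cap I_P\neq\emptyset\quad\Longrightarrow\quad I_Q \text{ contains an endpoint of } I_P.\tag{8}$$

Next give each tube $P$ a *region* $X_P\subseteq F$, again by increasing scale. Start with $X_P=S_P$. Whenever a tube $Q$ of smaller scale has $I_Q\cap I_P\ne\emptyset$ and $X_Q\cap X_P\ne\emptyset$, add $X_Q$ to $X_P$. Continue until nothing changes.

Repeated absorption could in principle carry a region far from its center. The next lemma shows that it does not, because $I_P$ has only two endpoints.

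**Lemma 3.** *Every warehouse of $X_P$ is within distance $2R_P$ of $p_P$.*

*Proof.* Assume that the lemma holds at all smaller scales. Let $\mathcal Q$ be the set of tubes $Q$ that satisfy the hypothesis of (8). Make $\mathcal Q$ a graph by joining tubes whose regions intersect.

We claim that, for every power $R<R_P$ of 11, the regions of any connected subgraph whose tubes have scale at most $R$ form a set of diameter at most $11R$. The claim is vacuous below the smallest scale, and we proceed by induction on $R$.

Delete the tubes of scale exactly $R$ from the subgraph. By induction, each remaining component has diameter at most $R$. Call two deleted tubes *linked* if they are adjacent to each other or to a common component. The centers of linked tubes are within $2R+R+2R=5R$, and the links connect all the deleted tubes.

If there were three or more deleted tubes, one would be linked to two others. These three centers would be pairwise within $10R$. By (8), two of the three windows would contain the same endpoint of $I_P$, contradicting Lemma 2(b).

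So at most two tubes were deleted. A simple path in the subgraph then consists of at most two regions of diameter at most $4R$, and at most three stretches that each stay inside one component. This gives the bound $8R+3R=11R$ and proves the claim.

In particular, each component of $\mathcal Q$ has diameter at most $R_P$. Let $Y$ be the union of $S_P$ and the regions of all components that touch $S_P$. Then $Y$ lies within $2R_P$ of $p_P$. Suppose that a tube $Q$ of smaller scale has $I_Q\cap I_P\neq\emptyset$ and $X_Q\cap Y\ne\emptyset$. Its center is within $2R_P+2R_Q\le3R_P$ of $p_P$, so $Q\in\mathcal Q$ and hence $X_Q\subseteq Y$. The construction of $X_P$ therefore never leaves $Y$. ∎

Say that two distinct tubes *meet* if their windows intersect and their regions intersect. By Lemmas 2(b) and 3, tubes that meet have different scales. By construction, the region of the smaller-scale tube lies in the region of the other.

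### 4.3. Nesting the Pieces in Time

Cut each period into $10|F|$ equal intervals, and also cut at every $m_q$. Call the resulting intervals *atoms*. There are polynomially many, and each carries total weight at most $1/10$.

**Lemma 4.** *One can choose for every tube $Q$ an interval $C_Q\subseteq I_Q$, which is a union of atoms, such that:*

*(a) $1/10\le y(X_Q\times C_Q)\le1/5$;*

*(b) if $P$ meets $Q$ and $R_P>R_Q$, then $C_P$ lies in $C_Q$ or is disjoint from it.*

*Proof.* Proceed by decreasing scale. Let $\mathcal U$ be the set of tubes of larger scale that meet $Q$. Their regions all contain $X_Q$, and this has two consequences.

First, $y(X_Q\times C_P)\le1/5$ for each $P\in\mathcal U$. Second, if two members of $\mathcal U$ have intersecting intervals $C_P$ and $C_{P'}$, then they meet each other, so these intervals are nested by (b).

The maximal intervals $C_P$ with $P\in\mathcal U$, together with the atoms they do not cover, therefore partition $(0,T]$ into *blocks*. Each block has weight at most $1/5$ on $X_Q$. At most two blocks intersect $I_Q$ without lying in it. Hence the blocks inside $I_Q$ have total weight at least $1/2-2/5=1/10$.

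If one of these blocks has weight at least $1/10$, let it be $C_Q$. Otherwise, let $C_Q$ be the shortest initial run of them that has weight at least $1/10$. In both cases (a) holds. Property (b) holds because each $C_P$ with $P\in\mathcal U$ lies in a single block. ∎

Call $X_Q\times C_Q$ the *box* of $Q$. Define a strict partial order on the tubes by
$$Q\prec P\iff R_Q<R_P,\quad X_Q\subseteq X_P,\quad C_Q\supseteq C_P.$$
We have shown that any two tubes with intersecting boxes are comparable.

**Theorem 1.** *Suppose that distances are metric and $y$ satisfies (7). In polynomial time one can find a set $O$ of warehouse orders with*
$$\sum_{(j,r)\in O}A_j\le20\sum_{j,r}A_jy_{jr}$$
*such that every request $q$ has an order $(j,r)\in O$ with*
$$r\in I_q,\qquad c(p_q,j)\le264\rho_q,\qquad j\in S_{q'}\text{ for some request } q' \text{ with } \rho_{q'}\le11\rho_q.\tag{9}$$

*Proof.* For each family, build an uncapacitated network whose nodes are the tubes, a source, and a sink. The arc from the source to $Q$ costs $\min_{j\in X_Q}A_j$. There are free arcs from $Q$ to the sink and from $Q$ to each $P\succ Q$. Require at least one unit of flow through every tube.

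For a warehouse $j$ and an atom $E$, the tubes whose boxes contain $\{j\}\times E$ form a chain. If the chain is nonempty, send $10\,y(\{j\}\times E)$ units along it, at a unit cost of at most $A_j$. By Lemma 4(a), the resulting flow is feasible. It costs at most $10\sum A_jy_{jr}$.

Compute an integral minimum-cost flow and decompose it into paths. For each path, place an order at the cheapest warehouse in the region of its first tube, at any time in the interval $C_P$ of its last tube $P$. This order lies in every box on the path, and it costs the same as one unit of flow on the path. Adding over the two families gives the cost bound.

Now consider a request $q$ of scale $R<11\rho_q$. Lemma 2(a) gives a piece whose center is within $20R$ of $p_q$. Either that piece is a tube, or its window contains the window of a tube of scale at most $R/11$ whose center is within a further $3R$. The order in the box of this tube has its time in $I_q$. By Lemma 3, its warehouse is within $\max\{22R,\,23R+2R/11\}\le24R$ of $p_q$. Finally, the region of the tube is a union of sets $S_{q'}$ of scale at most $R$. This proves (9). ∎

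### 4.4. Time-Dependent Ordering Costs and Opening Costs

**Lemma 5.** *Under the hypotheses of Theorem 1, one can find in polynomial time orders satisfying (9) with $\sum_{(j,r)\in O}A_j\theta_r\le160\sum_{j,r}A_j\theta_ry_{jr}$.*

*Proof.* If $I_q$ contains a period with $\theta_r=0$, serve $q$ at no cost from any warehouse of $S_q$. Otherwise put $q$ in class $\ell$, where $2^{\ell-1}<\min_{r\in I_q}\theta_r\le2^\ell$.

For class $\ell$, call a period *allowed* if $\theta_r\le2^\ell$. Take each weight $y_{jr}$ with $\theta_r>2^{\ell-1}$. Put one copy on the last allowed period at or before $r$, and one on the first allowed period at or after $r$, when these exist.

For $q$ in this class, every weight in $I_q$ is copied. At least one copy stays in $I_q$, because $I_q$ contains an allowed period. So Theorem 1 applies to the class, with the allowed periods as the horizon. The resulting orders cost at most
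$$2^\ell\cdot20\cdot2\sum_{j,r:\ \theta_r>2^{\ell-1}}A_jy_{jr}.$$
Summing over $\ell$ proves the lemma, because
$$\sum_{\ell\in\mathbb Z:\ 2^{\ell-1}<a}2^\ell\le4a\qquad(a\ge0).\tag{10}$$
∎

**Lemma 6.** *Suppose that each request $q$ has a center $p_q$, a radius $\rho_q\ge0$, a window $I_q$, and a probability distribution $w^q$ on the pairs $(j,r)$ with $c(p_q,j)\le\rho_q$ and $r\in I_q$. Suppose also that $w^q_{jr}\le y_{jr}$ and $\sum_rw^q_{jr}\le u_j$.*

*In polynomial time one can open warehouses of cost at most $2\sum f_ju_j$, and place orders at them of cost at most $320\sum A_j\theta_ry_{jr}$, so that every $q$ has an order in $I_q$ within distance $308\rho_q$ of $p_q$.*

*Proof.* Replace zero radii by some $\varepsilon>0$ such that $308\varepsilon$ is smaller than every positive distance. Let $\kappa_q$ be a median of $A_j$ under $w^q$. Among the warehouses within $\rho_q$ of $p_q$, let $D_q$ consist of those with $A_j\le\kappa_q$, and let $S_q$ consist of those with $A_j\ge\kappa_q$. Then $u(D_q)\ge1/2$ and $y(S_q\times I_q)\ge1/2$.

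*Opening the warehouses.* Start with prices $\pi_q=0$, and call $j$ *tight* if $\sum_{q:\,j\in D_q}\pi_q=f_j$. Scan the requests by nondecreasing radius. Raise $\pi_q$, possibly by zero, until some warehouse of $D_q$ is tight. Call that warehouse the *witness* of $q$.

A *contributor* to $j$ is a request $q'$ with $\pi_{q'}>0$ and $j\in D_{q'}$. A tight warehouse gains no new contributors. Hence every contributor to the witness of $q$ has radius at most $\rho_q$.

Scan the witnesses by nondecreasing $A_j$, and open each one that shares no contributor with a warehouse already open. The opening cost is at most
$$\sum_q\pi_q\le2\sum_q\pi_q\,u(D_q)\le2\sum_jf_ju_j.$$
The witness of $q$ is either open or shares a contributor with an open warehouse whose factor $A$ is no larger. So there is an open warehouse $o(q)$ with $A_{o(q)}\le\kappa_q$ and $c(p_q,o(q))\le3\rho_q$.

*Placing the orders.* For $j\in\bigcup_qS_q$, set $\phi(j)=o(q)$, where $q$ has the smallest radius among the requests with $j\in S_q$. Then $A_{\phi(j)}\le A_j$, and $c(j,\phi(j))\le4\rho_{q'}$ whenever $j\in S_{q'}$.

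Apply Lemma 5 to the sets $S_q$ and the weights $2y$, and move each resulting order from $j$ to $\phi(j)$. No order becomes more expensive. By (9), the order serving $q$ moves a distance of at most $44\rho_q$, so it ends within $308\rho_q$ of $p_q$. ∎

The first phase applies Lemma 6 with $u=5\hat u$ and $y=5\hat y$. Demand point $k=(i,t)$ has center $i$, radius $\lambda_k$, and window $I_k$. Its distribution $w^k$ is five times its middle part, summed over $s$. Constraints (2) and (3) give the hypotheses of the lemma.

Set $\Gamma=308$. Each $k$ now has a warehouse order $(j_k,\tau_k)$ with
$$\tau_k\in I_k,\qquad c(i,j_k)\le\Gamma\lambda_k.\tag{11}$$

### 4.5. The Retailer Orders

Fix a retailer $i$. Call its demand point $k$ *short-haul* if $g^i\lambda_k\le K^i$, and *long-haul* otherwise.

We use a standard fact about intervals. Given nonnegative weights on the periods with total $V$, any collection of intervals that each have weight at least $1/5$ can be hit by at most $5V$ periods. Indeed, the earliest-deadline greedy rule selects one period for each member of a subcollection of disjoint intervals.

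**Lemma 7.** *Retailer orders of total cost at most $10(\Gamma+1)K^iZ^i([1,T])$ suffice to give each short-haul $k$ a timely route of length at most $\Gamma\lambda_k$.*

*Proof.* Every order below has range $\Gamma\lambda_k$ for some short-haul $k$, so it costs at most $(\Gamma+1)K^i$. It remains to choose the orders and count them.

*Case I: $i$ is a W-retailer.* By (6), the intervals $[s''_k,t]$ can be hit by at most $5Z^i([1,T])$ periods. Order in these periods, with the largest of the short-haul ranges $\Gamma\lambda_k$. If the period $e$ hits the interval of $k$, then $r_k\le\tau_k\le s''_k\le e$. Hence $(j_k,\tau_k,e)$ is a timely route.

*Case II: $i$ is a J-retailer.* Scan the short-haul demand points by nondecreasing $\lambda_k$. If $[s_k,t]$ contains no order placed so far in this scan, order in period $\tau_k$ from $j_k$. In the end, $[s_k,t]$ contains an order placed for some $k'$ with $\lambda_{k'}\le\lambda_k$. That order gives the required route.

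Let $e_1<\dots<e_n$ be the chosen periods. If $\tau_k$ was chosen for $k$, then by (6) both $[s_k,\tau_k]$ and $[\tau_k,t]$ have weight at least $1/5$. In particular, $Z^i([1,e_1])\ge1/5$.

Of two consecutive periods $e_m$ and $e_{m+1}$, consider the one that was chosen later, say for $k$. The other lies outside $[s_k,t]$. So one of $[s_k,\tau_k]$ and $[\tau_k,t]$ lies in $[e_m,e_{m+1}]$, and $Z^i([e_m,e_{m+1}])\ge1/5$. We have found $n$ intervals of weight at least $1/5$ that cover each period at most twice. Therefore $n\le10Z^i([1,T])$. ∎

**Lemma 8.** *Retailer orders of total cost at most $40(\Gamma+1)g^i\sum_{j,s}c_{ij}\hat z^i_{js}$ suffice to give each long-haul $k$ a timely route of length at most $2\Gamma\lambda_k$.*

*Proof.* A long-haul demand point has $\lambda_k>0$. Put it in class $\ell$ if $2^{\ell-1}<\lambda_k\le2^\ell$. Fix a nonempty class, and give period $s$ the weight
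$$v_s=\sum_{j:\ c_{ij}>2^{\ell-1}}\hat z^i_{js}.$$
By (4) and (5), each interval $[s_k,t]$ of the class has weight at least $1/5$. Hit these intervals with at most $5\sum_sv_s$ *tentative* periods.

Call a period *active* if some warehouse within distance $\Gamma2^\ell$ of $i$ orders in it. By (11), $\tau_k$ is active for each $k$ in the class. For every tentative period $e$, place up to two orders of range $\Gamma2^\ell$:

* One is in the first active period at or after $e$.
* For a W-retailer, the other is in $e$. For a J-retailer, it is in the last active period at or before $e$.

Suppose that $e\in[s_k,t]$. If $\tau_k>e$, the first order lies in $[e,\tau_k]$ and gives a timely cross-docking route. If $\tau_k\le e$ and $i$ is a W-retailer, the route $(j_k,\tau_k,e)$ is timely. If $\tau_k\le e$ and $i$ is a J-retailer, the second order lies in $[\tau_k,e]\subseteq[s_k,t]$. In each case the route has length at most $\Gamma2^\ell\le2\Gamma\lambda_k$.

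Since $K^i<g^i2^\ell$, each order costs at most $(\Gamma+1)g^i2^\ell$. The class therefore costs at most $10(\Gamma+1)g^i2^\ell\sum_sv_s$. Sum over $\ell$ and apply (10). ∎

### 4.6. Combining the Two Phases

Orders of the same retailer in the same period can be merged at no extra cost. Every demand point now has a timely route through an open warehouse, so the solution is feasible. Each part of its cost is at most the following multiple of the corresponding part of the LP cost.

| Cost | Factor | Source |
|---|---|---|
| Opening | $2\cdot5=10$ | Lemma 6 |
| Warehouse ordering | $320\cdot5=1{,}600$ | Lemma 6 |
| Retailer ordering | $40(\Gamma+1)=12{,}360$ | Lemmas 7 and 8 |
| Per-unit transportation | $10\Gamma=3{,}080$ | Lemmas 7 and 8, and (5) |
| Holding | $10$ | Lemma 1 |

After (P) is solved, the algorithm needs only greedy scans and polynomially many minimum-cost flow computations. We have proved the following theorem.

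**Theorem 2.** *Consider the MWMR problem with metric distances, warehouse ordering costs $A_j\theta_r$, and the retailer ordering costs and warehouse-independent holding costs of §2. A deterministic polynomial-time algorithm finds a solution of cost at most 12,360 times the optimal value of (P).*

In facility location with delay, clients arrive over time in a metric space. Each has its own nondecreasing waiting cost, which may become infinite at a deadline. A facility can be opened momentarily at site $j$, at any time, for a cost $A_j$. It serves clients that have already arrived, and each client pays its distance and its waiting cost.

Every opening can be moved back to the most recent arrival time. Take the arrival times, in reverse order, as the periods. Make each client a J-retailer with one unit of demand, $K^i=g^i=0$, and $b^i=1$, and set $f\equiv0$ and $\theta\equiv1$. Theorem 2 then applies.

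**Corollary 1.** *Offline metric facility location with site-dependent opening costs and arbitrary nondecreasing delay costs has a constant approximation algorithm.*

## 5. Conclusions

We have shown that, for the costs of §2, the natural LP for combined location and two-echelon inventory planning has a constant integrality gap. The constant does not depend on the horizon, the number of sites, or the metric.

The true approximability is open. Metric facility location is a special case, so there is no polynomial-time approximation scheme unless P = NP (Guha and Khuller 1999). Our constant is presumably far too large, and most of it comes from the wide spacing of scales in §4.2.

Two other questions remain. We do not know whether opening costs can be combined with the site-dependent holding rates of the appendix. It would also be interesting to treat several echelons of candidate sites, with a guarantee that does not depend on their number.

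## Appendix. Site-Dependent Holding Rates

In this appendix $f_j=0$, $g^i=0$, and $b^i=1$, and distances are metric as before. Each site $v$ has its own rates $h^v_\tau\ge0$. Write $H_v(r,s)=\sum_{r\le\tau<s}h^v_\tau$. All routes are allowed, and a unit of demand $(i,t)$ sent on $(j,r,s)$ costs
$$H_j(r,s)+c_{ij}+H_i(s,t).$$

Write $h^v\le h^w$ if the inequality holds in every period. The rates are *consistently ranked* if, for each warehouse $j$ and each other site $v$, either $h^j\le h^v$ or $h^v\le h^j$. Stationary rates always have this property.

**Lemma 9.** *Let the rates be consistently ranked, and let the costs $K^0_{jr}\ge0$ be arbitrary. Each request $q$ has a site $p_q$, a period $e_q$, and a budget $\rho_q\ge0$. Put*
$$B_q=\{(j,r):\ r\le e_q,\ \ c(p_q,j)+H_j(r,e_q)\le\rho_q\}.$$
*If $y(B_q)\ge1$ for all $q$, one can find in polynomial time orders of cost at most $4\sum K^0_{jr}y_{jr}$ such that each $q$ has an order $(j,r)$ with $r\le e_q$ and $c(p_q,j)+H_j(r,e_q)\le3\rho_q$.*

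*Proof.* Run the price ascent of Lemma 6 by nondecreasing budget, with orders in place of warehouses, $B_q$ in place of $D_q$, and $K^0_{jr}$ in place of $f_j$. As before, $\sum\pi_q\le\sum K^0_{jr}y_{jr}$, and every contributor to the witness of $q$ has budget at most $\rho_q$. Witnesses without contributors cost nothing, and we place them all.

For any other witness $o$, let $m_o$ be a median of the periods $e_{q'}$ of its contributors, weighted by their prices. A contributor is *early* for $o$ if $e_{q'}\le m_o$, and *late* for $o$ if $e_{q'}\ge m_o$. Each of the two groups pays at least half the cost of $o$. Make two separate scans of these witnesses:

1. Scan by nondecreasing holding rates. Keep a witness if its set of early contributors is disjoint from those of the witnesses kept so far in this scan.
2. Scan by nondecreasing period, and do the same with late contributors.

Place every order kept in either scan. Each scan costs at most $2\sum\pi_q$.

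Suppose that the witness $o=(j,r)$ of $q$ was not placed. If $e_q\ge m_o$, the first scan kept an order $(j',r')$ with $h^{j'}\le h^j$ that shares an early contributor $q'$ with $o$. Then $r,r'\le e_{q'}\le e_q$, and so
$$H_{j'}(r',e_q)\le H_{j'}(r',e_{q'})+H_j(r,e_q).\tag{12}$$
If $e_q<m_o$, the second scan kept an order $(j',r')$ with $r'\le r$ that shares a late contributor $q'$ with $o$. Then $r'\le e_q\le e_{q'}$, and (12) holds again. In both cases,
$$c(p_q,j')+H_{j'}(r',e_q)\le\bigl[c(p_q,j)+H_j(r,e_q)\bigr]+c(j,p_{q'})+\bigl[c(p_{q'},j')+H_{j'}(r',e_{q'})\bigr]\le3\rho_q.$$
∎

**Theorem 3.** *Consider the model of this appendix with consistently ranked rates.*

*(a) If $h^j\le h^i$ for every warehouse $j$ and retailer $i$, there is a 12-approximation algorithm, even for arbitrary nonnegative time-dependent ordering costs $K^0_{jr}$ and $K^i_s$.*

*(b) If $K^0_{jr}=A_j\theta_r$ and retailer ordering costs are stationary, there is a 1,944-approximation algorithm.*

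*Proof.* (a) Solve (P) with the new costs. Let $\rho_k$ be three times the mean unit cost of $k=(i,t)$, and call a route *cheap* if its unit cost is at most $\rho_k$. By Markov's inequality, the cheap routes have weight at least $2/3$. Choose $\sigma_k\le t$ so that the cheap routes with $s\le\sigma_k$ have weight at least $1/3$, and so do those with $s\ge\sigma_k$.

Then $Z^i([\sigma_k,t])\ge1/3$. Interval covering matrices are totally unimodular. Hence retailer orders costing at most three times the LP's retailer ordering cost give each $k$ an order in some period $e_k\in[\sigma_k,t]$.

Take a cheap route with $s\le\sigma_k$. Since $h^j\le h^i$, it satisfies $c_{ij}+H_j(r,e_k)\le\rho_k$. It also shows that $H_i(e_k,t)\le\rho_k$. So Lemma 9 applies with $y=3\hat y$. The warehouse orders cost at most 12 times their LP cost. Each unit of $k$ costs at most $3\rho_k+\rho_k$, which is 12 times its mean.

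(b) In an optimal solution, all units of a retailer order can be drawn from one warehouse order $(j,r)$. If $h^i\le h^j$, that retailer order can be moved to period $r$ at no extra cost. We may therefore restrict (P) to routes with $h^j\le h^i$ or $r=s$.

Now let $\rho_k$ be six times the mean unit cost, so that the cheap routes have weight at least $5/6$. If the cheap routes with $h^j\le h^i$ have weight at least $2/6$, treat $k$ as in (a), using these routes and two parts of weight $1/6$. For these demand points, the factors are 6 for retailer orders, 24 for warehouse orders, and 24 for unit costs.

For every other $k$, the cheap routes with $r=s$ have weight at least $3/6$. Let $s_k$ be their earliest period, so that $H_i(s_k,t)\le\rho_k$. Take three consecutive parts of weight $1/6$, as in §3.1. Apply Lemma 6 to the middle parts, with radii $\rho_k$, $y=6\hat y$, and $u\equiv1$. Then run the scan of Case II of Lemma 7, with $\rho_k$ in place of $\lambda_k$.

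Each such $k$ receives a cross-docking route with $s\ge s_k$ and length at most $\Gamma\rho_k$. The factors are 12 for retailer orders, $320\cdot6=1{,}920$ for warehouse orders, and $6(\Gamma+1)=1{,}854$ for unit costs. Adding the ordering costs of the two groups, the largest factor is $1{,}920+24=1{,}944$. ∎

Finally, neither the product form in Theorem 2 nor the ranking in Theorem 3 can simply be dropped. Set cover with $n$ elements has no $o(\log n)$-approximation unless P = NP (Dinur and Steurer 2014), and two elementary reductions apply.

**Proposition 1.** *Unless P = NP, there is no constant approximation algorithm (a) for the model of §2 with arbitrary $K^0_{jr}$, or (b) for the model of this appendix with unranked rates, even when $K^0_{jr}\equiv1$.*

*Proof.* Take a set-cover instance with $n$ elements and $m$ sets $E_j$, and create one warehouse per set. All distances are zero. There is one retailer, with free orders and prohibitive holding costs.

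(a) Let the elements be the periods, each with unit demand. Put $f_j=1$. Let $K^0_{jr}$ be zero if $r\in E_j$ and prohibitive otherwise. With a J-retailer, the open warehouses must form a cover.

(b) Let the elements be the periods $2,\dots,n+1$. Put $\Lambda=4mn$, and let the demand in period $t$ be $\Lambda^{-t}$. Set $H_j(1,t)=\Lambda^t/n$ if $t\in E_j$, and $H_j(1,t)=2m\Lambda^t$ otherwise. These values at least double from each period to the next, so they define nonnegative rates.

A cover of size $\kappa$ gives a solution of cost at most $\kappa+1$, with all warehouse orders in period 1. Conversely, serving period $t$ from an earlier order of a warehouse with $t\notin E_j$ costs at least $m$. So in a solution of cost $C<m$, each order $(j,r)$ serves only elements of $E_j\cup\{r\}$, and we obtain a cover of size at most $2C$. If $C\ge m$, take all the sets. ∎
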